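# The Limit of Noise-Dimension Reduction in High-Dimensional Private Federated Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Private federated learning adds noise in all $d$ model dimensions, which lowers accuracy and gives cover to malicious clients. A natural remedy is to find the few directions in which gradients vary and concentrate the noise there. We determine how far this can go when $N$ clients, each with $m$ Gaussian records, estimate their common mean through an untrusted server without secure aggregation. The covariance is unknown, with eigenvalues at most $\sigma_1^2\ge\dots\ge\sigma_d^2$, and a fraction $\alpha\le1/20$ of the clients is Byzantine. Assume fixed $\varepsilon\le1$, $\delta\le(10Nmd)^{-2}$, $m\gtrsim\log^2(1/\delta)$ and $d\ge Nm$. Up to constants and a factor $\log(1/\delta)$ in $m$, the minimax squared error over all fully interactive record-level $(\varepsilon,\delta)$-private protocols is
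$$\frac{\sum_j\sigma_j^2}{Nm}+\frac{\alpha^2\sigma_1^2}{m}+\frac{d\sum_{j>m}\sigma_j^2}{Nm^2}.$$
In this regime the whole federation can exploit only about $m$ directions, as many as a single client, and one round suffices. The lower bound rests on an information inequality valid for every statistical model and every prior. In contrast, when the covariance is diagonal, two rounds exploit about $Nm^2$ coordinates, up to logarithms.

**Keywords** federated learning, differential privacy, Byzantine robustness, noise dimension, minimax lower bound

## 1 Introduction

Federated learning trains a model on data that stay with their owners. The uploaded updates can still reveal individual records, and some clients may upload poisoned updates. Differential privacy (DP) addresses the first risk and robust aggregation the second. However, privacy noise fills the whole parameter space, so benign updates spread out and malicious ones become harder to recognize.

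AByzDPFL [1] responds by reducing the noise dimension. Each client privately selects the coordinates with the largest Fisher information and perturbs only those. This raises two questions. (1) How many high-variance directions can any private method exploit? (2) The federation holds $N$ times more data about the Fisher matrix than one client does. Can a joint search over many rounds beat local selection?

We study one aggregation step, modelled as estimating the mean of Gaussian per-record gradients. Their unknown covariance plays the role of the Fisher matrix. Write $V=\sum_j\sigma_j^2$, $\tau(k)=\sum_{j>k}\sigma_j^2$ and $\Lambda=\log(1/\delta)$. Throughout, $c$ and $C$ denote small and large positive absolute constants, and we assume
$$0<\varepsilon\le1,\qquad 0<\delta\le(10Nmd)^{-2},\qquad \varepsilon m\ge C\Lambda^2,\qquad \alpha\le1/20. \tag{1}$$
The contributions are as follows.

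(1) **A lower bound for fully interactive protocols** (Theorem 5). With an untrusted server, every private protocol has squared error at least
$$\frac{c\,d\,\tau(k_+)}{N\varepsilon^2m^2},\qquad k_+=\Big\lceil C\Big(m+\frac{N\varepsilon^2m^2}{d}\Big)\Big\rceil .$$
For $d\ge Nm$ we have $k_+=O(m)$. Data with a flat spectrum of exact rank $2k_+$ then need as much noise as isotropic data of the same trace. This holds even when the pooled records determine the subspace exactly.

(2) **A ghost-sample inequality** (Theorem 4). In any statistical model, with $\varepsilon\le1/3$, condition on $r=Lm$ extra records, where $L\ge2$. A finite-valued output of the federation then carries at most $4N\varepsilon^2m^2/r$ nats about the parameter, plus a term that vanishes with $\delta$.

(3) **A matching one-round protocol** (Theorem 2 and Corollary 1). For fixed $\varepsilon$ and $d\ge Nm$, local noise shaping with robust aggregation attains the lower bound up to a factor $\Lambda$ in $m$. It does so even when the clients have different covariances.

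(4) **Separations** (Theorem 3 and Section 7). Up to logarithms, a trusted server can exploit $\varepsilon Nm$ directions. For diagonal covariances, an untrusted server can exploit $N\varepsilon^2m^2$ coordinates.

Section 2 reviews related work. Sections 3 and 4 give the tools and the model. Section 5 describes the protocols, and Section 6 proves the bounds. Section 7 compares the settings, and Section 8 concludes.

## 2 Related Work

**Reducing privacy noise.** With a trusted curator and $n$ records, a subspace that contains the data can be learned privately without dependence on $d$ [2]. Noise can also be shaped by the empirical covariance without releasing that covariance [3, 4]. Dagan et al. [5] obtain dimension-free mean estimation when the covariance is known. When it is unknown, they select about $\varepsilon^2n^2$ high-variance coordinates.

The closest lower bounds are those of Gaucher et al. [6], who show that an unknown covariance can force dependence on $d$. They prove an error inflation of $\sqrt{d/n}$ when $n$ is below the effective dimension, and of $\sqrt d/n^{3/2}$ for diagonal covariances. For $N=1$, our lower bound recovers the first phenomenon. Its new content is that in a federation the threshold is the local sample size $m$ rather than the pooled size $Nm$.

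**Private federated estimation.** Minimax rates with an untrusted server are known for several problems [7, 8], and Duchi and Rogers [9] treat interactive local privacy through mutual information. Theorem 4 is related to max-information bounds [10], to the perfect generalization of private algorithms [11], and to the supersamples of [12].

**Joint privacy and robustness.** Cheu, Smith and Ullman [13] show that local privacy amplifies manipulation. Allouah et al. [14] bound the joint cost for empirical risk, in part by running a protocol on $N$ copies of one dataset. Our argument can be viewed as a statistical counterpart of that reduction, for protocols that need only be accurate on independent samples. Ng, Berrett and Yu [15] study federated privacy under batch contamination.

Two natural routes cannot give our bound. An argument that survives revealing the covariance cannot, because the error is then dimension-free [5]. A reduction to the central problem on the pooled data cannot either, because a trusted server has dimension-free error for ranks well between $m$ and $Nm$ (Section 7).

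## 3 Theoretical Foundations

### 3.1 Differential privacy

**Definition 1** ([16]). Two laws $P,Q$ are $(\varepsilon,\delta)$-close if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A mechanism is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on any two datasets that differ in one record.

For $S\succ0$, write $\|x\|_S^2=x^\top S^{-1}x$.

**Lemma 1** ([3, 4]). The laws $\mathcal N(a,S)$ and $\mathcal N(a',S')$ are $(\varepsilon/3,\delta)$-close if $\|a-a'\|_S\le c\varepsilon/\sqrt\Lambda$ and $S^{-1/2}(S'-S)S^{-1/2}$ has trace norm at most $c\varepsilon/\Lambda$.

### 3.2 Information inequalities

For finite measures put $D(a\|b)=\int\log(da/db)\,da$. By the log-sum inequality, $D$ does not increase under marginalization, and
$$D(a_1+a_2\|b_1+b_2)\le D(a_1\|b_1)+D(a_2\|b_2). \tag{2}$$

Let $(G,Y)$ be jointly Gaussian with largest canonical correlation $\rho$, and let $W-G-Y$ be a Markov chain. Entropy decay along the Ornstein–Uhlenbeck semigroup [17] gives
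$$I(W;Y)\le\rho^2I(W;G). \tag{3}$$

The next lemma is a known entropy factorization [18, 19]. We include a short proof.

**Lemma 2.** Let $G=(G_1,\dots,G_p)$ be a Gaussian vector split into blocks, whose covariance has condition number at most $\kappa$. For every finite-valued $W$,
$$I(W;G)\le\kappa\sum_jI(W;G_j\mid G_{-j}).$$

*Proof.* Let $a$ be the smallest eigenvalue of the covariance. Write $G=Y+\xi$ with independent Gaussians $Y$ and $\xi\sim\mathcal N(0,a\,\mathrm{Id})$. Take $Y$ conditionally independent of $W$ given $G$. Then $\rho^2\le1-1/\kappa$, so (3) gives
$$I(W;G\mid Y)=I(W;G)-I(W;Y)\ge I(W;G)/\kappa .$$
Given $Y$ the blocks are independent, so $I(W;G\mid Y)\le\sum_jI(W;G_j\mid G_{-j},Y)$. Each term equals $H(W\mid G_{-j},Y)-H(W\mid G)$, which is at most $I(W;G_j\mid G_{-j})$. ∎

### 3.3 Gaussian concentration

Let $\xi\sim\mathcal N(0,\Gamma)$ and $x\ge1$. By [20], with probability at least $1-2e^{-x}$,
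$$\big|\|\xi\|^2-\operatorname{tr}\Gamma\big|\le2\sqrt{x\|\Gamma\|\operatorname{tr}\Gamma}+2x\|\Gamma\|. \tag{4}$$
Suppose $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma+x\le cn$. By [21], independent copies $\xi_1,\dots,\xi_n$ satisfy, with probability at least $1-e^{-x}$,
$$\Big\|\tfrac1n\sum_j\xi_j\xi_j^\top-\Gamma\Big\|\le\tfrac12. \tag{5}$$

## 4 Problem Description

### 4.1 System model

Each of $N$ clients holds $m$ independent records from $\mathcal N(\mu,\Sigma)$, with $\mu\in\mathbb R^d$ arbitrary. A public envelope $\sigma_1\ge\dots\ge\sigma_d\ge0$ is given, with $\sigma_1>0$. The matrix $\Sigma$ is *admissible* if its $j$-th largest eigenvalue is at most $\sigma_j^2$ for every $j$. Nothing else about $\Sigma$ is known.

A protocol has any finite number of rounds, and clients may reuse their records in every round. Clients have independent private coins and communicate only through the server. Messages have densities with respect to fixed $\sigma$-finite measures, which covers both bit strings and Gaussian vectors.

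The transcript $\Pi$ contains all messages and the server's coins, and the estimate $\hat\mu$ is a function of $\Pi$. Grouping the conditional message densities by sender shows that, on datasets $x_1,\dots,x_N$, the transcript has density
$$q_0(\pi)\prod_{i=1}^Nq_i(\pi\mid x_i). \tag{6}$$

**Table 1** Main symbols

| Symbol | Meaning |
|---|---|
| $N,\ m,\ d$ | clients, records per client, dimension |
| $\alpha$ | Byzantine fraction, with $\alpha N$ an integer |
| $V,\ \tau(k)$ | $\sum_j\sigma_j^2$ and $\sum_{j>k}\sigma_j^2$ |
| $\Lambda,\ B$ | $\log(1/\delta)$ and $N\varepsilon^2m^2$ |
| $k_-,\ k_+$ | $\lfloor c\varepsilon m/\Lambda\rfloor$ and $\lceil C(m+B/d)\rceil$ |

### 4.2 Threat model

The server is curious and computationally unbounded, and there is no secure aggregation. Before the protocol starts, an adversary chooses at most $\alpha N$ clients, which may then send arbitrary messages. The adversary knows $\mu$ and $\Sigma$ and sees all messages, but it does not see honest records.

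### 4.3 Design goals

**Privacy.** For every honest client, and every behaviour of the other parties, the transcript must be $(\varepsilon,\delta)$-DP in that client's dataset.

**Accuracy.** A protocol has *squared error* $R$ if $\|\hat\mu-\mu\|^2\le R$ with probability at least $3/4$, for every $\mu$, every admissible $\Sigma$ and every adversary. The minimax error $\mathcal R$ is the infimum of $R$ over private protocols.

## 5 Method

### 5.1 Local subspace perturbation (LSP)

LSP adds a ridge to the stable estimator of Brown, Hopkins and Smith [4]. The nested-set weighting and its analysis follow their work. The ridge is what allows $m\ll d$.

Let $n=\lfloor m/3\rfloor$ and $t=\lceil C_0\Lambda/\varepsilon\rceil$, with $C_0$ a large constant. For a chain $E_0\subseteq\dots\subseteq E_{2t}\subseteq[n]$, define its score and weights by
$$\zeta=\min\Big\{t,\ \min_{\ell\le t}\big(\ell+n-|E_\ell|\big)\Big\},\qquad w_j=\tfrac1t\,\#\{t<\ell\le2t:\ j\in E_\ell\}.$$
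The routine **Weights** aborts if $\zeta=t$ or $\zeta+\mathrm{Lap}(6/\varepsilon)>t/2$. Otherwise it returns $w$. A client that aborts sends $0$.

Set $k=k_-$, $\gamma=n/(200t)$, and
$$\lambda=\frac{\tau(k)+V/d}{k},\qquad \gamma_\ell=\gamma e^{\ell/t},\qquad \nu^2=\frac{200\gamma t}{\varepsilon n^2}. \tag{7}$$

> **Algorithm 1** LSP on records $X_1,\dots,X_m$
>
> 1. Put $Y_j=(X_{n+j}-X_{2n+j})/\sqrt2$ for $j\le n$. For $E\subseteq[n]$ put $S_E=\lambda\,\mathrm{Id}+\frac1n\sum_{j\in E}Y_jY_j^\top$.
> 2. Let $E_\ell$ be the largest $E$ with $\|Y_j\|_{S_E}^2\le\gamma_\ell$ for all $j\in E$. Set $w=\mathrm{Weights}(E_0,\dots,E_{2t})$ and $S=\lambda\,\mathrm{Id}+\frac1n\sum_jw_jY_jY_j^\top$.
> 3. Let $F_\ell$ be the set of $j\le n$ such that $\|X_j-X_{j'}\|_S^2>\gamma_\ell$ for at most $\ell$ indices $j'\le n$. Set $u=\mathrm{Weights}(F_0,\dots,F_{2t})$ and $\bar X=\sum_ju_jX_j/\sum_ju_j$.
> 4. Send a draw from $\mathcal N(\bar X,\nu^2S)$.

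The condition in step 2 is preserved under unions, because $S_E$ increases with $E$. So the largest set exists, and it is found by repeatedly deleting violators.

### 5.2 Robust aggregation

The server uses a clipped directional estimator, in the spirit of the smoothed median of [22]. Let $\psi$ clip to $[-1,1]$. Let $A$ and $a$ be public bounds on the trace and the operator norm of the covariance of a benign message. Put $\omega=4\sqrt a+1600\sqrt{A/N}$. On receiving $\tilde Z_1,\dots,\tilde Z_N$, the server outputs a minimizer of
$$\Psi(x)=\sup_{\|u\|=1}\frac1N\sum_i\psi\big(\langle u,\tilde Z_i-x\rangle/\omega\big), \tag{8}$$
or $0$ if there is none. We do not claim that this step is computationally efficient. When $\alpha=0$, the plain average suffices.

### 5.3 Overall procedure

The **one-round protocol** runs LSP at every client and aggregates by (8).

For diagonal $\Sigma$, the following protocol selects coordinates jointly. It combines variance-based selection [1, 5] with the random assignment of coordinates used in [13]. It takes an integer $1\le k\le cB/\Lambda^4$, sets $\lambda$ by (7), and puts $M=c_1(\varepsilon m/\Lambda)^2$ for a small constant $c_1$.

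> **Algorithm 2** Joint coordinate selection
>
> 1. The server splits the clients at random into $\max\{1,\lfloor N/(C\Lambda)\rfloor\}$ nearly equal groups. It assigns each coordinate to a uniformly random group.
> 2. For each $Y_j$, a client forms the indicators $\mathbf 1\{Y_{j,p}^2>\lambda\}$ over its group's coordinates $p$. It zeroes this vector if it has more than $M$ ones. It sends the average over $j$, plus Gaussian noise of standard deviation $C\sqrt{M\Lambda}/(\varepsilon n)$ per coordinate.
> 3. The server selects the set $\mathcal K$ of coordinates whose median report exceeds $1/5$. It broadcasts the diagonal matrix $S$ with entries $V$ on $\mathcal K$ and $k\lambda$ elsewhere.
> 4. Each client runs steps 3–4 of LSP with this $S$ and with $\gamma=C\Lambda$ in (7). The server aggregates by (8).

## 6 Theoretical Analysis

### 6.1 Privacy analysis

Call two chains *interlaced at* $j^*$ if $E_\ell\setminus\{j^*\}\subseteq E'_{\ell+1}$ and $E'_\ell\setminus\{j^*\}\subseteq E_{\ell+1}$ for all $\ell<2t$.

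**Lemma 3** ([4]). Interlaced chains have $|\zeta-\zeta'|\le2$. If also $\zeta<t$, then $|E_t|>n-t$ and $\sum_{j\ne j^*}|w_j-w'_j|\le1$.

*Proof.* If $\zeta<t$ is attained at level $\ell$, then level $\ell+1$ shows $\zeta'\le\zeta+2$, and $|E_t|\ge|E_\ell|>n-t$. If $\zeta=t$, then $\zeta'\le\zeta$. Symmetry gives the first claim.

For $j\ne j^*$, the levels at which $j$ enters the two chains differ by at most one, so $|w_j-w_j'|\le1/t$. Both weights equal $1$ on $E_t\setminus\{j^*\}$, and fewer than $t$ indices lie outside $E_t$. ∎

Fix two neighbouring datasets. They differ in at most one $Y_{j^*}$ or one $X_{j^*}$, with $j^*\le n$.

*Stability of $S$.* We have $\gamma_\ell/n\le1/(25t)$. Hence $Y_jY_j^\top/n\preceq S_{E_\ell}/(25t)$ for $j\in E_\ell$. Deleting $j^*$ from $E_\ell$ therefore multiplies each squared norm by at most $e^{1/t}$. So the chains of step 2 are interlaced.

Suppose both scores are below $t$. Fewer than $t$ weights differ from $1$, so $S\succeq\frac{24}{25}S_{E_{2t}}$. Thus $\|Y_j\|_S^2\le n/(24t)$ whenever $w_j>0$.

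Let $S^0$ be built from the weights $\min(w_j,w'_j)$, with weight $0$ at $j^*$. By Lemma 3, $S\succeq S^0$ and $\operatorname{tr}S^{-1}(S-S^0)\le1/(12t)$. The same holds for $S'$. Consequently
$$e^{-1/t}S\preceq S'\preceq e^{1/t}S,\qquad\big\|S^{-1/2}(S'-S)S^{-1/2}\big\|_{\mathrm{tr}}\le1/t. \tag{9}$$

*Stability of $\bar X$.* Either $S=S'$ and one $X_j$ changes, or (9) holds and no $X_j$ with $j\le n$ changes. In both cases the chains of step 3 are interlaced.

Suppose their scores are also below $t$, and fix $j_0\in F_t\setminus\{j^*\}$. Since $n>4t$, any two points indexed by $F_{2t}$ lie within $\sqrt{\gamma_{2t}}$ of a common point. The same is true for $F'_{2t}$. So in both datasets, every point of positive weight is within $C\sqrt\gamma$ of $X_{j_0}$ in $\|\cdot\|_S$. Both total weights exceed $n/2$. Lemma 3 now gives
$$\|\bar X-\bar X'\|_{\nu^2S}\le\frac{C\sqrt\gamma}{n\nu}\le C\sqrt{\varepsilon/t}. \tag{10}$$

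*Composition.* Suppose some score equals $t$, and consider the first step where this happens. That dataset always aborts. The other has score at least $t-2$, so it aborts with probability at least $1-\delta$. The outputs are then $(0,\delta)$-close.

Otherwise, each of the two Laplace tests costs $\varepsilon/3$. For large $C_0$, the Gaussian draw costs $(\varepsilon/3,\delta)$ by (9), (10) and Lemma 1.

In Algorithm 2, the average in step 2 has sensitivity at most $\sqrt{2M}/n$, so Lemma 1 applies. The proof of (10) covers step 4 for any public $S$ and any $\gamma$. The two steps use disjoint records. We have proved the following.

**Theorem 1** (Privacy). Under (1), both protocols are $(\varepsilon,\delta)$-DP for every honest client, on arbitrary datasets.

### 6.2 Error analysis

**Lemma 4.** Let $Z_1,\dots,Z_N$ be independent and symmetric about $\mu$, with covariances of trace at most $A$ and norm at most $a$. Suppose $\tilde Z_i=Z_i$ for all but $\alpha N$ indices. With probability at least $0.9$, the output of (8) satisfies $\|\hat\mu-\mu\|^2\le C(A/N+\alpha^2a)$.

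*Proof.* Put $\xi_{i,u}=\langle u,Z_i-\mu\rangle/\omega$. Let $\eta=80\sqrt{A/N}/\omega\le1/20$ and $y_0=3\eta+6\alpha<1/2$. For fixed $y$, symmetrization and contraction give
$$\mathbb E\sup_{\|u\|=1}\Big|\frac1N\sum_i\big(\psi(\xi_{i,u}+y)-\mathbb E\psi(\xi_{i,u}+y)\big)\Big|\le\frac{4\sqrt{A/N}}{\omega}=\frac\eta{20}.$$
With probability $0.9$, this supremum is at most $\eta$ for both $y=0$ and $y=y_0$. By symmetry, $\Psi(\mu)\le\eta+2\alpha$ on that event.

Chebyshev's inequality gives $\Pr(|\xi_{i,u}|\le1/2)\ge3/4$, so $\mathbb E\psi(\xi_{i,u}+y_0)\ge3y_0/4$. If $\|x-\mu\|\ge y_0\omega$, take $u$ along $\mu-x$. Then
$$\Psi(x)\ge3y_0/4-\eta-2\alpha>\Psi(\mu).$$
Since $\Psi$ is continuous, a minimizer exists and lies within $y_0\omega$ of $\mu$. Finally, $y_0\omega\le C(\sqrt{A/N}+\alpha\sqrt a)$. ∎

Consider one honest client running LSP. The vectors $(\Sigma+\lambda\,\mathrm{Id})^{-1/2}Y_j$ have covariance of norm at most $1$ and trace at most $k+\tau(k)/\lambda\le2k$. By (1), $\Lambda\le k\le cn$.

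Apply (4) and (5) with $x=10\Lambda$. With probability at least $1-1/(50N)$, we have $S_{[n]}\succeq(\Sigma+\lambda\,\mathrm{Id})/2$, and for all $j,j'\le n$,
$$\|Y_j\|^2_{S_{[n]}}\le Ck\le\gamma,\qquad\|X_j-X_{j'}\|^2_{S_{[n]}}\le Ck\le\gamma .$$
Here $Ck\le\gamma$ because the constant in $k_-$ is small. On this event both scores are $0$ and all weights are $1$. The tests then pass except with probability $2\delta$.

So with probability at least $0.9$, every honest client sends
$$Z=\tfrac1n\sum_{j\le n}X_j+\nu S_{[n]}^{1/2}g,\qquad g\sim\mathcal N(0,\mathrm{Id}).$$
This vector is symmetric about $\mu$. Its covariance is $\Sigma/n+\nu^2(\Sigma+\lambda\,\mathrm{Id})$, where $\nu^2=1/(\varepsilon n)$. Lemma 4 with $A=\nu^2(2V+d\lambda)$ and $a=\nu^2(2\sigma_1^2+\lambda)$ gives the next theorem.

**Theorem 2** (One-round upper bound). Under (1), the one-round protocol has squared error at most
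$$C\left(\frac V{\varepsilon Nm}+\frac{\alpha^2\sigma_1^2}{\varepsilon m}+\Lambda\Big(\frac dN+\alpha^2\Big)\frac{\tau(k_-)}{\varepsilon^2m^2}\right).$$
The bound also holds if each client has its own admissible covariance.

Now let $\Sigma$ be diagonal and consider Algorithm 2. For $x\ge1$, at most $(1+x)k$ coordinates have variance above $\lambda/x$. By Chernoff and union bounds, the following hold together with probability at least $0.95$.

- Every group has an honest majority.
- Only coordinates of variance above $\lambda/(C\Lambda)$ ever produce an indicator equal to one.
- Each group receives at most $Ck\Lambda^2/N+C\Lambda\le M$ such coordinates, so no honest vector is zeroed.
- Every honest report is within $0.1$ of $\Pr(Y_{1,p}^2>\lambda)$. This uses $n\ge C\Lambda$ and the noise variance bound $Cc_1/\Lambda$.

That probability exceeds $0.31$ when $\Sigma_{pp}\ge\lambda$, and it is below $0.05$ when $\Sigma_{pp}\le\lambda/4$. So $\mathcal K$ contains every coordinate of variance at least $\lambda$, and $|\mathcal K|\le5k$. Since $\sum_p\min(\Sigma_{pp},\lambda)\le2k\lambda$, we obtain
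$$\operatorname{tr}(S^{-1}\Sigma)\le3,\qquad\operatorname{tr}S\le6kV+d\tau(k),\qquad\|S\|\le2V .$$

The records $X_1,\dots,X_n$ are independent of the first round. By (4), with probability at least $0.95$ no honest client aborts or downweights a record. The honest messages then coincide with independent draws from $\mathcal N(\mu,\Sigma/n+\nu^2S)$, where $\nu^2\le C\Lambda^2/(\varepsilon m)^2$. Lemma 4 gives the following.

**Theorem 3** (Coordinates can be pooled). Assume (1) and $1\le k\le cB/\Lambda^4$. Over diagonal admissible covariances, Algorithm 2 has squared error at most
$$C\Big(\frac V{Nm}+\frac{\alpha^2\sigma_1^2}m\Big)+C\Lambda^2\Big(\frac{kV+d\tau(k)}B+\frac{\alpha^2V}{\varepsilon^2m^2}\Big).$$

### 6.3 The ghost-sample inequality

The difficulty in the lower bound is that all clients share the unknown subspace. The server can learn part of it and pass hints to later clients, so the posterior has no usable form. We therefore prove a bound that needs no structure at all.

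In this subsection $(P_\theta)$ is any family of record laws, $\theta$ has any prior, and all clients are honest. Assumption (1) is not needed.

Fix $\theta$ and a client $i$. By (6), the posterior of that client's dataset given $\Pi=\pi$ has density
$$f_i(x)=\frac{q_i(\pi\mid x)}{\bar q_i(\pi)},\qquad \bar q_i(\pi)=\int q_i(\pi\mid x)\,P_\theta^m(dx),$$
with respect to $P_\theta^m$.

**Lemma 5.** There are conditional densities $\tilde\rho_{ij}(x_j\mid x_{<j})$ with respect to $P_\theta$, depending on $(\theta,\pi)$ and taking values in $[e^{-\varepsilon},e^\varepsilon]$, such that $\tilde f_i=\prod_{j\le m}\tilde\rho_{ij}$ satisfies $\mathbb E\,\mathrm{TV}(f_i,\tilde f_i)\le2m\delta$.

*Proof.* Factor $f_i=\prod_j\rho_j(x_j\mid x_{<j})$ into conditional densities, taking $\rho_j=1$ on null histories. Let $X_j'$ be an independent copy of the record $X_j$. By privacy, the laws of $(\Pi,X_{<j},X_j)$ and $(\Pi,X_{<j},X'_j)$ are $(\varepsilon,\delta)$-close. Their density ratio is $\rho_j$. Hence its clipping $\hat\rho_j$ to $[e^{-\varepsilon},e^\varepsilon]$ satisfies
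$$\mathbb E\int|\rho_j-\hat\rho_j|\,dP_\theta\le2\delta .$$
Restore total mass one by mixing $\hat\rho_j$ with the constant $e^\varepsilon$ or $e^{-\varepsilon}$. This costs at most $\int|\rho_j-\hat\rho_j|\,dP_\theta$ in $L^1$. The result $\tilde\rho_{ij}$ has expected total variation distance at most $2\delta$ from $\rho_j$. Coupling the records one at a time proves the claim. ∎

**Theorem 4** (Ghost-sample inequality). Consider any $(\varepsilon,\delta)$-private protocol with $\varepsilon\le1/3$ and $0<\beta:=4Nm\delta\le1/2$. Let $W$ be a function of $\Pi$ with values in a finite set $\mathcal W$. Let $G$ consist of $r=mL$ further independent records from $P_\theta$, where $L\ge2$ is an integer. Then
$$I(\theta;W\mid G)\le\frac{4N\varepsilon^2m^2}{r}+\beta\Big(Nm+3+\log\frac{|\mathcal W|}\beta\Big).$$

*Proof.* We compare the real protocol with a simulation in which every client draws its dataset from $G$. Arrange the ghosts as an array $(G_{jl})$ with $j\le m$ and $l\le L$. An index vector $J_i\in[L]^m$ selects the dataset $G[J_i]=(G_{j,J_{ij}})_{j\le m}$. We define two laws for $(\theta,G,\Pi,J_1,\dots,J_N)$, with the same marginal on $(\theta,G)$.

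*The simulated law $\mathbb Q$.* The $J_i$ are independent and uniform, and $\Pi$ is produced by running the protocol on $G[J_1],\dots,G[J_N]$. Under $\mathbb Q$, the output $W$ is independent of $\theta$ given $G$.

*The real law $\mathbb P$.* The transcript is produced from the true datasets, so it is independent of $G$ given $\theta$. Then each $J_i$ is chosen row by row, independently across clients given $(\theta,\Pi,G)$.

In row $j$, let $\rho_l$ be the value of $\tilde\rho_{ij}$ at $G_{jl}$, given the records that client $i$ has already selected. Choose column $l$ with probability
$$\frac{\rho_l+\Delta_l}{L},\qquad \Delta_l=1-\frac1{L-1}\sum_{l'\ne l}\rho_{l'} . \tag{11}$$
These numbers sum to one. They are positive because $e^{-1/3}+1-e^{1/3}>0$.

Given $\theta$, $\Pi$ and the earlier rows and choices, $\Delta_l$ has mean zero and is independent of $G_{jl}$. So the selected record has density exactly $\tilde\rho_{ij}$. Therefore, under $\mathbb P$,
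$$G[J_i]\ \text{has density }\tilde f_i\ \text{given }(\theta,\Pi). \tag{12}$$

*The likelihood ratio.* Let $\Gamma_{ij}=\log(1+\Delta_l/\rho_l)$ at the chosen column, and let $\Gamma=\sum_{i,j}\Gamma_{ij}$. By (6) and (11), wherever all $f_i(G[J_i])$ are positive,
$$\log\frac{d\mathbb P}{d\mathbb Q}=\Gamma+\sum_i\log\frac{\tilde f_i}{f_i}\big(G[J_i]\big). \tag{13}$$
The range of $\tilde\rho_{ij}$ gives $|\Gamma_{ij}|\le1$. By symmetry of the columns and $\log(1+x)\le x$,
$$\mathbb E\,\Gamma_{ij}\le\mathbb E\Big[(\rho_1+\Delta_1)\frac{\Delta_1}{\rho_1}\Big]=\mathbb E\frac{\Delta_1^2}{\rho_1}\le\frac{e^\varepsilon(e^\varepsilon-1)^2}{L-1}\le\frac{4\varepsilon^2}L .$$
Thus $\mathbb E\,\Gamma\le4N\varepsilon^2m^2/r$.

Put $e_i=(1-f_i/\tilde f_i)_+$, evaluated at $G[J_i]$. By (12) and Lemma 5, $\mathbb E\,e_i\le2m\delta$. Let $\mathcal E$ be the event that every $e_i\le1/2$. Then $\mathbb P(\mathcal E^c)\le\beta$, and on $\mathcal E$ the last sum in (13) is at most $2\sum_ie_i$. Using $-\log(1-\beta)\le2\beta$, we get
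$$D\big(\mathbf 1_{\mathcal E}\mathbb P\,\big\|\,(1-\beta)\mathbb Q\big)\le\frac{4N\varepsilon^2m^2}r+\beta Nm+\beta+2\beta. \tag{14}$$

*The exceptional event.* Pass to marginals on $(\theta,G,W)$, which preserves (14). Let $\mathbb U$ have the same law of $(\theta,G)$, with $W$ independent and uniform. The marginal of $\mathbf 1_{\mathcal E^c}\mathbb P$ has mass at most $\beta$. Its density with respect to $\beta\mathbb U$ is at most $|\mathcal W|/\beta$. Its divergence from $\beta\mathbb U$ is therefore at most $\beta\log(|\mathcal W|/\beta)$.

Under $(1-\beta)\mathbb Q+\beta\mathbb U$, the law of $W$ given $(\theta,G)$ depends only on $G$. So $I(\theta;W\mid G)$ is at most the divergence of $\mathbb P$ from this mixture. Inequality (2) completes the proof. ∎

### 6.4 Minimax lower bound

We choose a covariance whose effective rank exceeds the number of ghosts. The ghosts then resemble records with isotropic noise, although the pooled data do not. Theorem 4 bounds the information that $W$ carries about one more ghost, and Lemma 2 turns this into a bound on all the information in $W$. Steps 0–4 use no Byzantine clients.

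**Step 0: reductions.** If $\varepsilon>1/3$, give each client $6m$ records and run the protocol on a secret random sample of $m$ of them. Accuracy is unchanged. Amplification by subsampling [23] gives privacy parameter $\log(1+(e^\varepsilon-1)/6)<1/3$. So we may assume $\varepsilon\le1/3$, at the cost of constant factors in $m$ and $B$. Increasing $\delta$, we may also take $\delta=(Nmd)^{-2}$.

Let $k=k_+$. We may assume $\tau(k)>0$, so that $d>k$ and $d$ is large. With an absolute constant $C_1$ to be fixed in (18), put
$$s=\frac d{4C_1B},\qquad L=\max\Big\{2,\Big\lceil\frac{4C_1B}{md}\Big\rceil\Big\},\qquad r=mL .$$
By choosing the constant in $k_+$, we can make $k/r$ exceed any given constant.

**Step 1: the prior.** Let $T=\operatorname{diag}(\min(\sigma_j,\sigma_k))$ and $v=\operatorname{tr}T^2=k\sigma_k^2+\tau(k)$. Let $U$ be a $d\times d$ matrix with independent $\mathcal N(0,1/(9d))$ entries. Independently, let $\mu$ have independent $\mathcal N(0,sv/(9d))$ entries. For $\theta=(\mu,U)$, a record is
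$$\mu+UTz,\qquad z\sim\mathcal N(0,\mathrm{Id}).$$
With probability at least $1-e^{-d/2}$ we have $\|U\|\le1$. In that case $\Sigma=UT^2U^\top$ is admissible.

**Step 2: accuracy requires $d$ nats.** Let $b^2=\mathbb E\|\mu\|^2=sv/9$. Suppose a private protocol has squared error $(b/1000)^2$.

Let $\mathcal W$ be a $(b/1000)$-net of the ball of radius $2b$, with $|\mathcal W|\le4001^d$. Let $W$ be the net point nearest to $\hat\mu$. Since $\Pr(\|\mu\|>2b)\le e^{-d/2}$, we have $\|W-\mu\|\le0.003\,b$ with probability at least $1/2$.

If $W$ and $\mu$ were independent, this event would have probability at most $(0.003\sqrt e)^d\le e^{-5d}$. Data processing gives
$$I(\theta;W)\ge5d/2-\log2\ge d. \tag{15}$$

**Step 3: one more ghost reveals little.** Take ghosts $G_j=\mu+UTz_j$ for $j\le2r$. In Theorem 4 we have $\beta=4/(Nmd^2)$, so the second term is at most $C/d$. Since $B\ge1$ and $r\le d$,
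$$I(\theta;W\mid G_1,\dots,G_r)\le K:=CB/r .$$

Let $h_p=H\big(W\mid(z_j,G_j)_{j\le p}\big)$. This sequence is nonincreasing, and
$$H(W\mid\theta)\le h_{2r}\le h_r\le H(W\mid\theta)+K .$$
So some $p\in(r,2r]$ has $h_{p-1}-h_p\le K/r$. Fix this $p$. Write $G=(G_1,\dots,G_p)$, and let $Z$ be the matrix with rows $z_1,\dots,z_p$.

The pairs $(z_j,G_j)$ are exchangeable jointly with $W$. Each $z_j$ is independent of $W$ and the other pairs taken together. Hence $I(W;G_j\mid G_{-j},Z)=h_{p-1}-h_p$ for every $j$, and
$$\sum_{j\le p}I(W;G_j\mid G_{-j},Z)\le2K,\qquad I(\theta;W\mid G,Z)\le K. \tag{16}$$

**Step 4: the ghosts are well conditioned.** Given $Z$, the vector $G$ is Gaussian with covariance
$$\frac1{9d}\big(ZT^2Z^\top+sv\,\mathbf 1\mathbf 1^\top\big)\otimes\mathrm{Id}_d .$$
Since $v\ge k\|T\|^2$, inequality (4) shows that each unit vector $u\in\mathbb R^p$ satisfies $|u^\top ZT^2Z^\top u-v|\le v/4$, except with probability $2e^{-ck}$. Take a union bound over a $1/4$-net of size $9^p$. As $k/p$ is large,
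$$\|ZT^2Z^\top-v\,\mathrm{Id}\|\le v/2 \tag{17}$$
with probability at least $1/2$. On this event the covariance of $G$ has condition number at most $\kappa=3+4rs$.

The pair $(\theta,W)$ is independent of $Z$, and $G$ is a function of $(\theta,Z)$. So for each value $z$ satisfying (17), Lemma 2 gives
$$\begin{aligned}I(\theta;W)&=I(W;G\mid Z=z)+I(\theta;W\mid G,Z=z)\\&\le\kappa\sum_jI(W;G_j\mid G_{-j},Z=z)+I(\theta;W\mid G,Z=z).\end{aligned}$$
All terms are nonnegative. Integrating over these $z$ and using (16),
$$I(\theta;W)\le2(2\kappa+1)K\le C_1\Big(\frac Br+Bs\Big)\le\frac d2 . \tag{18}$$
The constant $C_1$ depends only on the absolute constant in $K$, so the choices in Step 0 are not circular.

Inequalities (15) and (18) contradict each other. Therefore $\mathcal R\ge cb^2\ge c\,d\,\tau(k_+)/B$.

**Step 5: the non-private terms.** These are standard. Take $\Sigma=\operatorname{diag}(\sigma_j^2)$. Under increasingly flat Gaussian priors, the posterior covariance of $\mu$ given all records tends to $\Sigma/(Nm)$. A Gaussian with this covariance puts mass at most $1/2$ on any ball of squared radius $cV/(Nm)$. So $\mathcal R\ge cV/(Nm)$.

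If $\alpha N\le C$, this already gives $\mathcal R\ge c\alpha^2\sigma_1^2/m$. Otherwise we use the two-point argument of [24]. Two means at distance $c\alpha\sigma_1/\sqrt m$ along the first axis give dataset laws at total variation distance at most $\alpha/2$. Corrupting each client independently with probability $\alpha/2$ can make these laws identical. The budget $\alpha N$ is exceeded with probability at most $e^{-\alpha N/6}$. So again $\mathcal R\ge c\alpha^2\sigma_1^2/m$.

Combining the three bounds proves the main theorem.

**Theorem 5** (Directions cannot be pooled). Under (1), in the model of Section 4 and for any number of rounds,
$$\mathcal R\ge c\left(\frac V{Nm}+\frac{\alpha^2\sigma_1^2}m+\frac{d\,\tau(k_+)}{N\varepsilon^2m^2}\right),\qquad k_+=\Big\lceil C\Big(m+\frac{N\varepsilon^2m^2}d\Big)\Big\rceil .$$

## 7 Comparison of Settings

### 7.1 The minimax rate

Define
$$\Phi(x)=\frac V{Nx}+\frac{\alpha^2\sigma_1^2}x+\frac{d\,\tau(x)}{Nx^2}.$$
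If $d\ge Nm$, then $k_+\le Cm$ and $\alpha^2\le d/N$. Theorems 2 and 5 then give the following.

**Corollary 1.** Assume (1) and $d\ge Nm$. For every envelope, with constants depending only on $\varepsilon$,
$$c_\varepsilon\,\Phi(C_\varepsilon m)\le\mathcal R\le C_\varepsilon\,\Phi(c_\varepsilon m/\Lambda).$$

Within this regime and precision, three conclusions follow.

- Interaction gives no gain over one round.
- A shared covariance gives no gain over unrelated client covariances.
- The costs of privacy and of Byzantine clients add.

For example, let $\sigma_j=j^{-a}$ with fixed $a>1/2$, and let $\varepsilon=1$ and $d\ge CNm$. Up to a factor $O(\Lambda^{2a})$, the minimax error is
$$\frac1{Nm}+\frac{\alpha^2}m+\frac d{Nm^{2a+1}} .$$

### 7.2 Exact low rank

Assume (1) with $\varepsilon=1$, $\alpha=0$ and $d\ge Nm$. Let the envelope consist of $k$ ones followed by zeros, where $Cm\le k\le cNm/\Lambda^2$. A trusted server corresponds to Theorem 2 with one client holding all $Nm$ records.

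**Table 2** Squared error for data in an unknown $k$-dimensional affine subspace

| Setting | Squared error | Source |
|---|---|---|
| Trusted server | $O\big(k/(Nm)\big)$ | Theorem 2 |
| Untrusted server, diagonal covariance | $O\big(\Lambda^2k^2/(Nm^2)\big)$ | Theorem 3 |
| Untrusted server, arbitrary subspace | $\Omega\big(dk/(Nm^2)\big)$ and $O\big(\Lambda dk/(Nm^2)\big)$ | Theorems 5 and 2 |

Here privacy costs a trusted server only a constant factor. Removing the trust multiplies the squared error by at least $cd/m$.

## 8 Conclusion

For Gaussian mean estimation with an untrusted server, fixed $\varepsilon$ and $d\ge Nm$, noise-dimension reduction is limited by the records of a single client. Joint selection helps when the high-variance directions are coordinates, as the selection rule of AByzDPFL presumes. For general directions, local noise shaping is already optimal up to a logarithmic factor in $m$.

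The cutoffs $k_-$ and $k_+$ do not match when $\varepsilon$ is very small or when $d\ll\varepsilon^2Nm$, and the exact rate there remains open. The results concern one aggregation step and do not bound end-to-end training accuracy.

## References

[1] Adaptive Byzantine-robust differentially private federated learning (AByzDPFL). In Chinese, with English abstract.

[2] Singhal V, Steinke T. Privately learning subspaces. NeurIPS, 2021.

[3] Brown G, Gaboardi M, Smith A, Ullman J, Zakynthinou L. Covariance-aware private mean estimation without private covariance estimation. NeurIPS, 2021.

[4] Brown G, Hopkins S B, Smith A. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.

[5] Dagan Y, Jordan M I, Yang X, Zakynthinou L, Zhivotovskiy N. Dimension-free private mean estimation for anisotropic distributions. NeurIPS, 2024.

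[6] Gaucher R, Linder E, Smith A, Ullman J, Zakynthinou L. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

[7] Cai T T, Chakraborty A, Vuursteen L. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.

[8] Li M, Tian Y, Feng Y, Yu Y. Federated transfer learning with differential privacy. arXiv:2403.11343, 2024.

[9] Duchi J, Rogers R. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[10] Rogers R, Roth A, Smith A, Thakkar O. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.

[11] Ghazi B, Kamath P, Kumar R, Manurangsi P, Meka R, Zhang C. User-level differential privacy with few examples per user. NeurIPS, 2023.

[12] Steinke T, Zakynthinou L. Reasoning about generalization via conditional mutual information. COLT, 2020.

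[13] Cheu A, Smith A, Ullman J. Manipulation attacks in local differential privacy. IEEE S&P, 2021.

[14] Allouah Y, Guerraoui R, Gupta N, Pinot R, Stephan J. On the privacy-robustness-utility trilemma in distributed learning. ICML, 2023.

[15] Ng J K C, Berrett T B, Yu Y. Federated differential privacy with batch contamination. arXiv:2611.23551, 2026.

[16] Dwork C, Roth A. The algorithmic foundations of differential privacy. Found Trends Theor Comput Sci, 2014.

[17] Bakry D, Gentil I, Ledoux M. Analysis and Geometry of Markov Diffusion Operators. Springer, 2014.

[18] Caputo P, Salez J. Entropy factorization via curvature. Preprint, 2024.

[19] Ascolani F, Lavenant H, Zanella G. Entropy contraction of the Gibbs sampler under log-concavity. Preprint, 2024.

[20] Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. Ann Statist, 2000.

[21] Koltchinskii V, Lounici K. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.

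[22] Minasyan A, Zhivotovskiy N. Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. arXiv:2301.09024, 2023.

[23] Balle B, Barthe G, Gaboardi M. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.

[24] Chen M, Gao C, Ren Z. Robust covariance and scatter matrix estimation under Huber's contamination model. Ann Statist, 2018.
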